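# Optimal Sample Complexity of Adaptive Sampling Augmented Lagrangian Methods for Every Modulus of Continuity of the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many stochastic gradient evaluations are needed to bring the mean squared KKT error of a smooth convex stochastic program with affine constraints below $\epsilon$. Suppose the gradient noise has variance at most $\sigma^2$ and mean-square modulus of continuity $\omega$. For small $\epsilon$, the answer is, up to absolute constants,
$$\frac1\epsilon\Big(\sigma+\int_{\sqrt\epsilon/L}^{R}\frac{\omega(r)}{r}\,dr\Big)^2,$$
where $L$ is the smoothness constant and $R$ bounds the initial distance to a solution. An adaptive sampling augmented Lagrangian method attains this bound with any fixed penalty parameter. The matching lower bound holds for every modulus and every randomized method, including methods that revisit samples. Thus the worst-case complexity is $\mathcal O(\epsilon^{-1})$ exactly when $\omega$ satisfies Dini's condition. Under that condition, on each fixed problem, the coefficient of $\epsilon^{-1}$ can be brought arbitrarily close to the gradient variance on the solution set. This requires neither strong convexity nor uniqueness of the solution, and the constant cannot be lowered in general.

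## 1. Introduction

This paper concerns the stochastic program
$$\min_{x\in\mathcal X}\ f(x)=\mathbb E[F(x,\zeta)]\quad\text{subject to}\quad c(x):=Ax-b=0. \tag{1.1}$$
Here $\mathcal X\subset\mathbb R^n$ is closed and convex, $A\in\mathbb R^{m\times n}$, each $F(\cdot,\zeta)$ is differentiable, and $f$ is convex with an $L$-Lipschitz gradient. The Lagrangian is $\ell(x,\lambda)=f(x)-\langle\lambda,c(x)\rangle$. Following Bollapragada, Karamanli, Keith, Lazarov, Petrides and Wang [4], we call a random pair $(x,\lambda)\in\mathcal X\times\mathbb R^m$ *$\epsilon$-accurate* if
$$\max\Big\{\mathbb E\|c(x)\|^2,\ \mathbb E\Big\|\frac{\operatorname{proj}_{\mathcal X}(x-\tilde\eta\nabla_x\ell(x,\lambda))-x}{\tilde\eta}\Big\|^2\Big\}\le\epsilon \tag{1.2}$$
for a given $\tilde\eta\in(0,1/L]$. The two norms are the feasibility and stationarity errors. The cost $\mathcal W$ of a method is its number of evaluations of $\nabla F$.

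The main theorem of [4] gives $\mathbb E[\mathcal W]=\mathcal O(\epsilon^{-3-\delta})$ for an adaptive sampling augmented Lagrangian method with an arbitrary penalty parameter. A penalty of order $\epsilon^{-1}$ gives $\mathcal O(\epsilon^{-2})$. Both bounds assume a growth rate for the sample sizes and bounded augmented Lagrangian gradients along the iterates. Recent methods for monotone inclusions reduce the cost to $\mathcal O(\epsilon^{-1}\log^3(1/\epsilon))$, and to $\mathcal O(\epsilon^{-1})$ if the noise is mean-square Lipschitz [18].

These results suggest that the cost depends on how quickly the noise $\xi(x,\zeta)=\nabla F(x,\zeta)-\nabla f(x)$ varies with $x$. We measure this by a modulus $\omega$ such that
$$\mathbb E\|\xi(x,\zeta)-\xi(x',\zeta)\|^2\le\omega(\|x-x'\|)^2 .$$
This does not restrict the problems of [4], because a variance bound $\sigma^2$ always permits $\omega\equiv2\sigma$.

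### 1.1. Contributions

Write $\mathcal I(s)=\int_s^R\omega(r)\,dr/r$.

1. **An upper bound for every modulus and penalty** (Theorem 4.2). Our method is $\epsilon$-accurate after
$$\mathbb E[\mathcal W]=\mathcal O\Big(\frac{MR}{\sqrt\epsilon}+\frac{(\sigma+\mathcal I(\sqrt\epsilon/M))^2}{\epsilon}\Big)$$
evaluations, where $M=\max\{L,\alpha\|A\|^2,1/\alpha\}$ and $\alpha$ is the penalty parameter. Neither of the two algorithmic assumptions of [4] is needed.

2. **The sharp constant on each problem** (Theorem 4.3). Suppose $\mathcal I(0)<\infty$, and let $\sigma_*^2$ be the largest gradient variance at a solution. For every $\gamma>0$ and all small $\epsilon$, $(\sigma_*^2+\gamma)/\epsilon$ expected evaluations suffice.

3. **A matching lower bound for every modulus** (Theorem 4.4). No method has a smaller worst-case noise term, up to an absolute constant.

**Table 1.** Expected gradient evaluations as $\epsilon\to0$. The last four $\Theta$-bounds are cases of the first, with constants that may depend on $p$.

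| Result | Noise | Sample complexity |
|---|---|---|
| [4], arbitrary penalty | bounded variance | $\mathcal O(\epsilon^{-3-\delta})$ |
| [4], penalty of order $\epsilon^{-1}$ | bounded variance | $\mathcal O(\epsilon^{-2})$ |
| [18] | bounded variance | $\mathcal O(\sigma^2\epsilon^{-1}\log^3(1/\epsilon))$ |
| [18] | $\omega(r)\le Hr$ | $\mathcal O((\sigma^2+(L+\lVert A\rVert+H)^2R^2)\epsilon^{-1})$ |
| [11] | bounded variance | $\Omega(\sigma^2\epsilon^{-1}\log(1/\epsilon))$ |
| **Corollary 4.9** | **any $\omega$** | $\Theta(\epsilon^{-1}(\sigma+\mathcal I(\sqrt\epsilon/L))^2)$ |
| | $\omega(r)=\min\{2\sigma,Hr^p\}$, $0<p\le1$ | $\Theta(\sigma^2\epsilon^{-1}\log^2(2+HR^p/\sigma))$ |
| | $\omega(r)\asymp\log^{-p}(1/r)$, $p>1$ | $\Theta(\epsilon^{-1})$ |
| | $\omega(r)\asymp\log^{-1}(1/r)$ | $\Theta(\epsilon^{-1}(\log\log(1/\epsilon))^2)$ |
| | $\omega(r)\asymp\log^{-p}(1/r)$, $0\le p<1$ | $\Theta(\epsilon^{-1}\log^{2-2p}(1/\epsilon))$ |
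| **Theorem 4.3**, fixed problem | $\mathcal I(0)<\infty$ | $(\sigma_*^2+\gamma)\epsilon^{-1}$ |

### 1.2. Literature Review

Sample size rules based on gradient variance were analysed by Byrd et al. [6] and carried to augmented Lagrangian methods in [4]. The idea of reducing a gradient through geometrically increasing regularization is due to Allen-Zhu [2]. It was developed by Foster et al. [11] and extended to minimax problems by Chen and Luo [8] and, with constraints, by Alacaoglu [1]. Yoon and Loizou [23] obtain near-optimal bounds for root-finding by a different anchoring scheme.

The closest work is that of Lee and Kim [18], whose upper bounds in Table 1 hold for general monotone Lipschitz inclusions. They also extend the lower bound of [11] to methods that revisit samples. For (1.1) with Lipschitz noise, we replace their polynomial coefficient of $\epsilon^{-1}$ by one that is logarithmic in $HR/\sigma$ and independent of $L$ and $A$, and we show that it is optimal. Sharp leading constants were obtained for unconstrained strongly convex problems in [12, 19]; see also [16].

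Several of our ingredients are established ones:

- Anchoring goes back to Browder [5] and Halpern [15].
- Same-sample gradient differences come from [17, 20], and were combined with anchoring in [7, 10, 18].
- Sample sizes proportional to standard deviations are Neyman's allocation, also used in multilevel Monte Carlo [13].
- Nonexpansiveness of primal-dual steps in a modified metric is the approach of Condat [9] and Vũ [22].
- Our lower bound uses the geometric scales of [11] and the idea of Arjevani et al. [3] of masking unexplored coordinates with Bernoulli noise.

### 1.3. Notation

The Euclidean and spectral norms are written $\|\cdot\|$, and $\|x\|_Q^2=\langle x,Qx\rangle$. The normal cone of $\mathcal X$ at $x$ is $N_{\mathcal X}(x)$. Logarithms are natural unless a base is shown.

### 1.4. Organization

Section 2 states the assumptions and writes an augmented Lagrangian step as a nonexpansive map. Section 3 gives the algorithm, and Section 4 proves the upper and lower bounds. Section 5 discusses limitations. Two lemmas about the hard instances are proved in the appendices.

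## 2. Preliminaries and Assumptions

### 2.1. Assumptions

Our upper bounds control the KKT error $\mathcal E$, defined by
$$\mathcal E(x,\lambda)^2=\|c(x)\|^2+\operatorname{dist}\big(-\nabla_x\ell(x,\lambda),N_{\mathcal X}(x)\big)^2 .$$
If $v\in N_{\mathcal X}(x)$, then $x=\operatorname{proj}_{\mathcal X}(x+\tilde\eta v)$, so the stationarity error is at most $\|\nabla_x\ell(x,\lambda)+v\|$. Hence $\mathbb E[\mathcal E^2]\le\epsilon$ implies (1.2) for every $\tilde\eta>0$.

**Assumption 2.1.** On $\mathcal X$, the function $f$ is convex and $\nabla f$ is $L$-Lipschitz.

**Assumption 2.2.** A pair $(x^*,\lambda^*)$ with $\mathcal E(x^*,\lambda^*)=0$ lies within distance $R/2$ of the starting pair $(x_{-1},\lambda_{-1})\in\mathcal X\times\mathbb R^m$.

**Assumption 2.3.** There are $\sigma>0$ and a concave nondecreasing $\omega:[0,\infty)\to[0,2\sigma]$ such that, for all $x,x'\in\mathcal X$,
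$$\mathbb E\,\xi(x,\zeta)=0,\qquad \mathbb E\|\xi(x,\zeta)\|^2\le\sigma^2,$$
$$s(x,x'):=\big(\mathbb E\|\xi(x,\zeta)-\xi(x',\zeta)\|^2\big)^{1/2}\le\omega(\|x-x'\|).$$

We allow $\omega(0)>0$. Concavity gives $\omega(ar)\le a\,\omega(r)$ for $a\ge1$.

We will use the inequality
$$\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge L^{-1}\|\nabla f(x)-\nabla f(x')\|^2,\qquad x,x'\in\mathcal X. \tag{2.1}$$
It holds for every convex function with $L$-Lipschitz gradient on an open convex set [21, Theorem 3.1]. By continuity it holds on $\mathcal X$ when $\mathcal X$ has interior points. Otherwise, replace $F(x,\zeta)$ by $F(\Pi x,\zeta)$, where $\Pi$ projects onto the affine hull of $\mathcal X$, and argue in that hull. This replacement preserves the problem, $\mathcal E$, and the assumptions.

### 2.2. The Augmented Lagrangian Step as a Nonexpansive Map

Fix any penalty $\alpha>0$ and any $M\ge\max\{L,\alpha\|A\|^2,1/\alpha\}$. Put
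$$\kappa=\frac{\alpha\|A\|^2}{M}\le1,\qquad \eta=\frac1{M+\alpha\|A\|^2},\qquad Q=\eta^{-1}I-\alpha A^TA,$$
so that $MI\preceq Q\preceq(1+\kappa)MI$.

A *state* is a vector $u=(y,\nu)\in\mathbb R^n\times\mathbb R^m$. Its primal-dual pair is given by a projection and the classical multiplier update:
$$x(u)=\operatorname{proj}_{\mathcal X}(y),\qquad\lambda(u)=\nu-\alpha c(x(u)).$$
With $x=x(u)$, $\lambda=\lambda(u)$, and an estimate $g$ of $\nabla f(x)$, define
$$\Phi(u,g)=\Big(x-\eta\big[g-A^T\lambda+\alpha A^Tc(x)\big],\ \lambda\Big),\qquad \mathcal Su=\Phi(u,\nabla f(x)).$$
Iterating $\mathcal S$ is the augmented Lagrangian method with one projected gradient step on $\ell+\frac\alpha2\|c\|^2$ per multiplier update. We give states the inner product whose norm is
$$|u|^2=M\|\eta^{-1}y-A^T\nu\|_{Q^{-1}}^2+\frac M\alpha\|\nu\|^2 .$$
For a random state we write $|u|_2=(\mathbb E|u|^2)^{1/2}$.

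**Lemma 2.4.** Let the states $u,u'$ have pairs $(x,\lambda)$ and $(x',\lambda')$.

(i) $\Phi(u,g)=\Phi(u,0)-Bg$, where $B$ is linear and $|Bg|\le\|g\|$.

(ii) $|\mathcal Su-\mathcal Su'|^2\le M\|x-x'\|_Q^2+\frac M\alpha\|\lambda-\lambda'\|^2\le|u-u'|^2$. In particular, $M\|x-x'\|\le|u-u'|$.

(iii) $\mathcal E(x,\lambda)^2\le(1+\kappa)|u-\mathcal Su|^2$, and every KKT pair is the pair of a fixed point of $\mathcal S$.

*Proof.* For (i), take $Bg=(\eta g,0)$. Then $|Bg|^2=M\|g\|_{Q^{-1}}^2\le\|g\|^2$.

For (ii), let $v=(y-x)/\eta\in N_{\mathcal X}(x)$, and let $\Delta$ denote the difference between a quantity at $u$ and at $u'$. With $z=\Delta v-A^T\Delta\lambda$, we have
$$\eta^{-1}\Delta y-A^T\Delta\nu=Q\Delta x+z,\qquad\Delta\nu=\Delta\lambda+\alpha A\Delta x.$$
Expanding the squares gives
$$M^{-1}|u-u'|^2=\|\Delta x\|_Q^2+\alpha^{-1}\|\Delta\lambda\|^2+2\langle\Delta x,\Delta v\rangle+\|z\|_{Q^{-1}}^2+\alpha\|A\Delta x\|^2 .$$
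The last three terms are nonnegative, which proves the second inequality. Also,
$$M^{-1}|\mathcal Su-\mathcal Su'|^2=\|Q\Delta x-\Delta\nabla f\|_{Q^{-1}}^2+\alpha^{-1}\|\Delta\lambda\|^2 .$$
By (2.1) and $Q\succeq LI$, the first term on the right is at most $\|\Delta x\|_Q^2$.

For (iii), substitution gives
$$|u-\mathcal Su|^2=M\|\nabla_x\ell(x,\lambda)+v\|_{Q^{-1}}^2+\alpha M\|c(x)\|^2 .$$
Now use $Q\preceq(1+\kappa)MI$ and $\alpha M\ge1$. A KKT pair is the pair of the fixed point $(x^*-\eta\nabla_x\ell(x^*,\lambda^*),\lambda^*)$. ∎

The following elementary consequence of monotonicity makes the errors of successive subproblems add in squares.

**Lemma 2.5.** Let $\mathcal T$ be nonexpansive, $\mu>0$, and $u$ a state. There is a unique $w$ with $w-\mathcal Tw=\mu(u-w)$. For every state $w'$,
$$|w-\mathcal Tw|^2\le|w'-\mathcal Tw'|^2+\mu^2|u-w'|^2 .$$

*Proof.* The point $w$ is the fixed point of the contraction $w\mapsto(\mathcal Tw+\mu u)/(1+\mu)$. Put $\rho=w-\mathcal Tw$, $\rho'=w'-\mathcal Tw'$, and $e=\mu(u-w')$. Then
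$$|\rho'|^2+|e|^2-|\rho|^2=|\rho'+e-\rho|^2+2\langle\rho-\rho',e-\rho\rangle .$$
The last term is nonnegative because $e-\rho=\mu(w-w')$ and $I-\mathcal T$ is monotone. ∎

## 3. Algorithmic Framework

The method keeps a gradient estimate at an anchor point and corrects it with sampled gradient differences. We first describe the sample sizes and then the iteration.

### 3.1. Adaptive Sampling of Gradient Differences

For $x,x'\in\mathcal X$ and $a>0$, let
$$\operatorname{Diff}(x,x';a)=\frac1{|S|}\sum_{\zeta\in S}\big(\nabla F(x,\zeta)-\nabla F(x',\zeta)\big),$$
where $S$ consists of fresh independent samples. Its size is chosen before the samples are drawn, subject to the following condition.

**Condition 3.1 (Sampling Condition).**
$$\max\{1,\ a\,s(x,x')\}\le|S|\le1+a\,\omega(\|x-x'\|).$$

The smallest admissible size depends only on the standard deviation at the current pair of points. The size $\lfloor1+a\,\omega(\|x-x'\|)\rfloor$ is also admissible and needs only the modulus.

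Conditionally on the past, $\operatorname{Diff}(x,x';a)$ is unbiased for $\nabla f(x)-\nabla f(x')$, and
$$\text{variance}\le\frac{\omega(\|x-x'\|)}{a},\qquad\text{cost}\le2+2a\,\omega(\|x-x'\|). \tag{3.1}$$
Both bounds are linear in $\omega$ because the sample size follows the standard deviation rather than the variance.

### 3.2. Outer and Inner Iterations

**Algorithm 1 (Anchored adaptive sampling augmented Lagrangian method).**

*Input:* a state $u_0$, an estimate $g_0$ of $\nabla f(x(u_0))$, an integer $K\ge1$, and $\Gamma>0$.

For $k=0,\dots,K-1$:

1. Set $\mu_k=2^{k-K}$, $q_k=1/(1+\mu_k)$, $T_k=\lceil\log(4k+4)/\log(1+\mu_k)\rceil$, and $u_{k,0}=u_k$.
2. For $t=0,\dots,T_k-1$, set
$$g_{k,t}=g_k+\operatorname{Diff}\big(x(u_{k,t}),x(u_k);\ \Gamma\mu_kq_k^{T_k-t}\big),$$
$$u_{k,t+1}=q_k\Phi(u_{k,t},g_{k,t})+(1-q_k)u_k .$$
3. Set $u_{k+1}=u_{k,T_k}$ and $g_{k+1}=g_k+\operatorname{Diff}(x(u_{k+1}),x(u_k);\Gamma)$.

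*Output:* $(x(u_K),\lambda(u_K))$.

The penalty and step size stay fixed. Since $T_k\le1+2^{K-k+1}\log(4k+4)$, there are $\mathcal O(2^K)$ inner iterations in total. Each uses one projection and $\mathcal O(1)$ products with $A$ and $A^T$.

## 4. Theory

### 4.1. Convergence Results

We analyse Algorithm 1 for a slightly larger class of maps, which Section 4.3 needs. Call a map $\Phi$ *admissible* if it satisfies Lemma 2.4(i) and $\mathcal Su=\Phi(u,\nabla f(x(u)))$ is nonexpansive. The map and the inputs may be random, provided they are independent of the samples that Algorithm 1 draws.

**Theorem 4.1.** Suppose Assumptions 2.1 and 2.3 hold, $\Phi$ is admissible, and $\mathcal S$ has a fixed point $u^\circ$. Given $r>0$, put
$$\tau=2^{-K}Mr,\qquad\omega_k=\omega(2^{-k}r),\qquad\Omega=\sum_{k=0}^{K-1}\omega_k .$$
Assume that
$$|u_0-u^\circ|_2\le Mr,\qquad\mathbb E\|g_0-\nabla f(x(u_0))\|^2\le\tau^2,\qquad\Gamma\ge100\,\Omega/\tau^2 .$$
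Then $|u_K-\mathcal Su_K|_2\le8\tau$, and the expected cost of Algorithm 1 is at most $20\,\Gamma\Omega+\mathcal O(2^K)$.

*Proof.* Put $\mu_K=1$. For $0\le k\le K$, let $e_k=g_k-\nabla f(x(u_k))$ and $\mathcal S_k=\mathcal S-Be_k$. By Lemma 2.5 there is a unique $w_k$ with
$$\rho_k:=w_k-\mathcal S_kw_k=\mu_k(u_k-w_k).$$
We prove by induction that $a_k:=\mathbb E|\rho_k|^2\le4\tau^2$. Lemma 2.5 with $w'=u^\circ$ gives $a_0\le2\tau^2$. Fix $k<K$ and assume the bound up to index $k$.

*Inner iterations.* Drop the index $k$ from $\mu,q,T$, and let $d_t=\mu^2\,\mathbb E|u_{k,t}-w_k|^2$. We claim that, for $0\le t\le T$,
$$d_t\le q^{2t}a_k+q^{t-T}\,\frac{5\omega_k}{\Gamma}, \tag{4.1}$$
$$\mathbb E\,\omega\big(\|x(u_{k,t})-x(u_k)\|\big)\le5\omega_k. \tag{4.2}$$

First, (4.1) implies (4.2) at the same $t$. Indeed, $\mu\le1/2$ gives $q^{-T}\le6(k+1)$, and monotonicity of $\omega$ gives $(k+1)\omega_k\le\Omega$. Thus $d_t\le4\tau^2+30\Omega/\Gamma\le9\tau^2$. By Lemma 2.4(ii),
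$$\mathbb E\|x(u_{k,t})-x(u_k)\|\le\frac{|u_{k,t}-w_k|_2+|w_k-u_k|_2}{M}\le\frac{5\tau}{M\mu}=5\cdot2^{-k}r .$$
Jensen's inequality and concavity of $\omega$ give (4.2).

Next, (4.1) holds at $t=0$ because $d_0=a_k$. Assume it holds at some $t<T$. Let $\xi_t$ be the error of the difference estimate in step 2. Then
$$u_{k,t+1}-w_k=q\big(\mathcal S_ku_{k,t}-\mathcal S_kw_k-B\xi_t\big).$$
The error $\xi_t$ has conditional mean zero. Nonexpansiveness, (3.1) and (4.2) therefore give
$$d_{t+1}\le q^2d_t+q^2\mu\,q^{t-T}\frac{5\omega_k}{\Gamma}\le q^{2t+2}a_k+q^2(1+\mu)\,q^{t-T}\frac{5\omega_k}{\Gamma}.$$
Since $q(1+\mu)=1$, this is (4.1) at $t+1$.

*Outer iterations.* Apply Lemma 2.5 to $\mathcal S_{k+1}$ with $w'=w_k$:
$$|\rho_{k+1}|^2\le|\rho_k+B(e_{k+1}-e_k)|^2+4\mu^2|u_{k+1}-w_k|^2 .$$
The increment $e_{k+1}-e_k$ has conditional mean zero. Its second moment is at most $5\omega_k/\Gamma$ by (3.1) and (4.2). Using (4.1) and $q^T\le1/(4k+4)$, we obtain
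$$a_{k+1}\le a_k+\frac{5\omega_k}\Gamma+4d_T\le a_k+\frac{\tau^2}{(k+1)^2}+\frac{25\omega_k}{\Gamma}.$$
The same inequality holds at all earlier indices. Summing gives
$$a_{k+1}\le\Big(2+\frac{\pi^2}6+\frac14\Big)\tau^2\le4\tau^2,$$
which completes the induction.

*Output and cost.* The map $I-\mathcal S_K$ is $2$-Lipschitz and $u_K-w_K=\rho_K$. Hence
$$|u_K-\mathcal Su_K|\le3|\rho_K|+\|e_K\|.$$
Orthogonality of the increments gives $\mathbb E\|e_K\|^2\le\tau^2+5\Omega/\Gamma\le4\tau^2$. It follows that $|u_K-\mathcal Su_K|_2\le8\tau$.

Finally, $\sum_{t<T}\mu q^{T-t}\le1$. By (3.1) and (4.2), outer iteration $k$ has expected cost at most $2(T_k+1)+20\Gamma\omega_k$. Summing over $k$ finishes the proof. ∎

### 4.2. Sample Complexity

For $0<\sqrt\epsilon\le MR$, choose
$$K=\Big\lceil\log_2\frac{12MR}{\sqrt\epsilon}\Big\rceil,\quad\tau=2^{-K}MR,\quad\Omega=\sum_{k<K}\omega(2^{-k}R),\quad\Gamma=\frac{100(\sigma+\Omega)}{\tau^2}.$$
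The state $u_{-1}=(x_{-1},\lambda_{-1}+\alpha c(x_{-1}))$ has pair $(x_{-1},\lambda_{-1})$. Let $g_{-1}$ be the mean of $\lceil\sigma^2/\tau^2\rceil$ fresh stochastic gradients at $x_{-1}$, and set $u_0=\Phi(u_{-1},g_{-1})$. Let $g_0$ be a fresh mean of the same size at $x(u_0)$.

**Theorem 4.2.** Suppose Assumptions 2.1–2.3 hold, and let $\alpha>0$ be arbitrary. With these inputs, the output of Algorithm 1 satisfies $\mathbb E[\mathcal E^2]\le\epsilon$. It uses $\mathcal O(MR/\sqrt\epsilon)$ projections and multiplier updates, and
$$\mathbb E[\mathcal W]\le C\left(\frac{MR}{\sqrt\epsilon}+\frac1\epsilon\Big(\sigma+\int_{\sqrt\epsilon/M}^R\frac{\omega(r)}r\,dr\Big)^2\right)$$
for an absolute constant $C$.

*Proof.* We have $\sqrt\epsilon/24<\tau\le\sqrt\epsilon/12$. Let $u^*$ be the fixed point with pair $(x^*,\lambda^*)$. Lemma 2.4 and unbiasedness of $g_{-1}$ give
$$\mathbb E|u_0-u^*|^2\le2M^2\|x_{-1}-x^*\|^2+M^2\|\lambda_{-1}-\lambda^*\|^2+\tau^2\le M^2R^2 .$$
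Thus Theorem 4.1 applies with $r=R$. By Lemma 2.4(iii), $\mathbb E[\mathcal E^2]\le128\tau^2\le\epsilon$. The expected cost is at most
$$2\lceil\sigma^2/\tau^2\rceil+2000(\sigma+\Omega)^2/\tau^2+\mathcal O(MR/\sqrt\epsilon).$$

It remains to bound $\Omega$. For $k\ge1$,
$$\omega(2^{-k}R)\le\frac1{\log2}\int_{2^{-k}R}^{2^{1-k}R}\frac{\omega(r)}r\,dr .$$
At most four indices $k<K$ have $2^{-k}R<\sqrt\epsilon/M$. Bounding these terms and the term $k=0$ by $2\sigma$ gives $\Omega\le10\sigma+\mathcal I(\sqrt\epsilon/M)/\log2$. ∎

### 4.3. Sample Complexity: $\mathcal I(0)<\infty$

Under Dini's condition $\mathcal I(0)<\infty$, the small scales contribute little to the integral. A cheap preliminary phase can remove the large scales, so that almost all samples go into a single gradient estimate. Let $\sigma_*^2$ be the supremum of $\mathbb E\|\xi(x,\zeta)\|^2$ over the solutions $x$ of (1.1).

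Fix $\delta\in(0,1)$. Choose $M$ so large that $\kappa\le\delta$. Choose $r>0$ so that $\sum_{k\ge0}\omega(2^{-k}r)\le\delta^2/400$, which Dini's condition makes possible.

**Algorithm 2 (with a large integer budget $N$).**

1. Put $j=\lceil N^{1/8}\rceil$. Starting at $u_{-1}$, repeat $u\leftarrow(j\,\Phi(u,g)+u_{-1})/(j+1)$ a total of $j^2$ times. Each $g$ is the mean of $j^2$ fresh stochastic gradients at $x(u)$. Call the result $u_0$.
2. Let $g_0$ be the mean of $N$ fresh stochastic gradients at $x(u_0)$.
3. Run Algorithm 1 with $\Gamma=N$ and $K=\lceil\log_2(Mr\sqrt N/\delta)\rceil$, replacing $\Phi$ by
$$\tilde\Phi(u,g)=\frac{\Phi(u,g)+\bar\mu u_0}{1+\bar\mu},\qquad\bar\mu=\frac{2\sigma}{Mr\sqrt N}.$$

**Theorem 4.3.** Suppose Assumptions 2.1–2.3 hold and $\mathcal I(0)<\infty$. For any $\alpha>0$, Algorithm 2 satisfies
$$\limsup_{N\to\infty}\frac{\mathbb E[\mathcal W]}N\le1+\delta,\qquad\limsup_{N\to\infty}N\,\mathbb E[\mathcal E^2]\le(1+\delta)(\sigma_*+8\delta)^2 .$$
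Consequently, for every $\gamma>0$ and all sufficiently small $\epsilon$, an $\epsilon$-accurate pair can be computed at expected cost at most $(\sigma_*^2+\gamma)/\epsilon$.

*Proof.* *Step 1.* The fixed points of $\mathcal S$ form a nonempty closed convex set. Let $u^*$ be the one nearest to $u_{-1}$, and define $w_j$ by $w_j-\mathcal Sw_j=(u_{-1}-w_j)/j$.

We recall Browder's argument [5] that $w_j\to u^*$. Monotonicity gives $\langle u_{-1}-w_j,w_j-u^*\rangle\ge0$, so $|w_j-u_{-1}|\le|u^*-u_{-1}|$. Every cluster point of $(w_j)$ is therefore a fixed point no farther from $u_{-1}$ than $u^*$, and so equals $u^*$.

The iteration in step 1 is a contraction with factor $q=j/(j+1)$ and fixed point $w_j$, perturbed by conditionally unbiased errors. Hence
$$\mathbb E|u_0-w_j|^2\le q^{2j^2}|u_{-1}-u^*|^2+\frac{q^2}{1-q^2}\cdot\frac{\sigma^2}{j^2}\longrightarrow0 .$$
Thus $|u_0-u^*|_2\to0$, at a cost of $j^4=\mathcal O(\sqrt N)$.

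*Step 2.* Put $e=g_0-\nabla f(x(u_0))$. The standard deviation of the noise at $x(u_0)$ is at most $\sigma_*+\omega(\|x(u_0)-x(u^*)\|)$. Since $\omega$ is bounded and $\omega(0+)=0$, we get $N\,\mathbb E\|e\|^2\le\sigma_*^2+o(1)$. Therefore $z=\bar\mu(u_0-u^*)-Be$ satisfies
$$|z|_2\le\frac{\sigma_*+o(1)}{\sqrt N}.$$

*Step 3.* This run coincides with the run of Algorithm 1 that uses the map $(u,g)\mapsto\tilde\Phi(u,g+e)$ and the exact initial gradient. That map is admissible, with associated contraction
$$\tilde{\mathcal S}u=\frac{\mathcal Su-Be+\bar\mu u_0}{1+\bar\mu}.$$
For every state $u$,
$$(u-\mathcal Su)+\bar\mu(u-u^*)=z+(1+\bar\mu)(u-\tilde{\mathcal S}u).$$
The two terms on the left have nonnegative inner product. Consequently,
$$\max\{|u-\mathcal Su|,\ \bar\mu|u-u^*|\}\le|z|+(1+\bar\mu)|u-\tilde{\mathcal S}u|. \tag{4.3}$$

At the fixed point $u^\circ$ of $\tilde{\mathcal S}$, (4.3) gives $|u^\circ-u^*|_2\le Mr/2+o(1)$. Hence $|u_0-u^\circ|_2\le Mr$ for large $N$. The number $\tau=2^{-K}Mr$ lies in $(\delta/(2\sqrt N),\delta/\sqrt N]$, so $100\,\Omega/\tau^2\le N=\Gamma$.

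Theorem 4.1 now gives $|u_K-\tilde{\mathcal S}u_K|_2\le8\delta/\sqrt N$, at expected cost at most $\delta^2N/20+\mathcal O(\sqrt N)$. Applying (4.3) at $u_K$ yields
$$\sqrt N\,|u_K-\mathcal Su_K|_2\le\sigma_*+8\delta+o(1).$$
Lemma 2.4(iii) gives the error bound. The final assertion follows by taking $\delta$ small and $N=\lceil(\sigma_*^2+\gamma/2)/\epsilon\rceil$. ∎

### 4.4. Sample Complexity: Lower Bounds

A *method* knows $\mathcal X,A,b,L,R,\sigma,\omega$ and has access to independent samples $\zeta^1,\zeta^2,\dots$. At each step it chooses a point and either a previously used sample or the next unused one. It then receives the values of $F$ and $\nabla F$. Its choices, stopping time and output may depend on all earlier answers and on a random seed. The starting pair is the origin.

**Theorem 4.4.** There is an absolute constant $c_0>0$ with the following property. Let $L,R,\sigma>0$, let $\omega:[0,\infty)\to[0,2\sigma]$ be concave and nondecreasing, and let $0<\sqrt\epsilon\le LR/320$. Suppose a method is $\epsilon$-accurate on all problems with compact $\mathcal X$ that satisfy Assumptions 2.1–2.3. Then on one such problem,
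$$\mathbb E[\mathcal W]\ge\frac{c_0}{\epsilon}\Big(\sigma+\int_{\sqrt\epsilon/L}^R\frac{\omega(r)}r\,dr\Big)^2 .$$

The term $\sigma$ comes from estimating a Gaussian mean, by the classical van Trees argument [14]. The same example shows that the constant in Theorem 4.3 is sharp.

**Proposition 4.5.** Let $\mathcal X=[-R/2,R/2]^2$, $c(x)=x_2$, and $F(x,\zeta)=\frac L2x_1^2-\zeta x_1$, where $\zeta\sim N(\vartheta,\sigma^2)$ and $|\vartheta|\le LR/2$. These problems satisfy the assumptions with $\omega\equiv0$ and $\sigma_*=\sigma$.

(a) If a method is $\epsilon$-accurate with $\mathbb E[\mathcal W]\le N$ for all $\vartheta$ in an interval of length $2a$, then $N\ge\sigma^2(\epsilon^{-1}-\pi^2/a^2)$.

(b) Let $c_1<1$. No family of methods indexed by $\epsilon$ has the property that, for each $\vartheta$, it is $\epsilon$-accurate with $\mathbb E[\mathcal W]\le c_1\sigma^2/\epsilon$ for all sufficiently small $\epsilon$.

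*Proof.* The stationarity error is at least $|\hat\vartheta-\vartheta|$, where $\hat\vartheta=Lx_1$. Put the prior $p(\vartheta)=a^{-1}\cos^2(\pi(\vartheta-\vartheta_0)/(2a))$ on the interval, where $\vartheta_0$ is its midpoint. Reveal to the method the $N'\le\mathcal W$ samples that it uses.

The posterior $\tilde p$ is proportional to $p$ times $N'$ Gaussian likelihoods. Both $\tilde p$ and $\tilde p'$ vanish at the endpoints. Integration by parts gives $\int(\hat\vartheta-\vartheta)\tilde p'=1$ and
$$\int\frac{(\tilde p')^2}{\tilde p}=-\int(\log\tilde p)''\,\tilde p=\frac{N'}{\sigma^2}-\int(\log p)''\,\tilde p .$$
The last expression has expectation at most $N/\sigma^2+\pi^2/a^2$. The Cauchy–Schwarz and Jensen inequalities give $\epsilon\ge(N/\sigma^2+\pi^2/a^2)^{-1}$, which is (a).

For (b), the expected errors and cost are lower semicontinuous in $\vartheta$ by Fatou's lemma. So the set of $\vartheta$ for which both bounds hold for all $\epsilon\le1/j$ is closed. If these sets covered $[-LR/2,LR/2]$, one would contain an interval by Baire's theorem. This contradicts (a) as $\epsilon\to0$. ∎

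For the integral term we may assume $\omega\not\equiv0$, so that $\omega(r)>0$ for $r>0$. The hard instances hide a sign vector at each node of a binary tree. A point $x$ determines a probability distribution on paths in the tree. At a node $v$, the path moves to $v1$ if $x$ is well correlated with the hidden signs. Otherwise it moves to $v0$ and leaves a component in the gradient. The noise delays the learning of the signs.

**Scales.** The absolute constants $\varrho\in(0,1/2]$ and $\Xi\ge\max\{320,1/\varrho\}$ are fixed in the appendices. Put $r_k=\varrho^kR/8$. From here on, $K\ge1$ is the number of integers $k\ge0$ with $r_k\ge40\sqrt\epsilon/L$.

For $k<K$, let $\sigma_k$ be the largest integer power of $2$ not exceeding $\omega(\Xi^{-k-1}R)$. Define
$$\Sigma=\sum_{k<K}\sigma_k,\qquad\delta_k^2=\frac{400\,\epsilon\,\sigma_k}{\Sigma},\qquad D_k=\Big(\frac{\sigma_k}{160\,\delta_k}\Big)^2,\qquad D=\sum_{k<K}D_k=\frac{\Sigma^2}{3200^2\,\epsilon}.$$
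The sequences $\sigma_k,\delta_k,D_k$ are nonincreasing. Moreover, $D_k/D=\delta_k^2/(400\epsilon)$ and $\delta_k/r_k\le L/2$. Since $\Xi^{-K-1}R\le\sqrt\epsilon/L$,
$$\mathcal I(\sqrt\epsilon/L)\le\log\Xi\sum_{k=0}^K\omega(\Xi^{-k}R)\le2(\sigma+\Sigma)\log\Xi. \tag{4.4}$$

**Tree.** The *nodes* are the binary words $v$ of length $|v|<K$, and the *leaves* are the words of length $K$. We call $k=|v|$ the level of $v$. A *group* is a maximal interval of levels on which $\sigma_k$ is constant, together with the nodes on those levels. For a group, $\bar k$ denotes one plus its last level.

Define a height $h$ and a clock $\Psi$, both zero at the root, by
$$h(v0)=h(v)+2,\qquad h(v1)=\max\{h(v)-1,0\},$$
$$\Psi(v0)=\Psi(v),\qquad\Psi(v1)=\Psi(v)+D_v,\qquad D_v:=(2/3)^{h(v)}D_{|v|}.$$
Let $\mathcal R(v)$ be the set of proper descendants of $v$ that lie in its group and have height $h(v)$.

**Weights.** Fix a smooth odd function $\varphi$ with $\varphi(t)=t$ on $[-1,1]$, $\varphi'$ compactly supported, and
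$$|\varphi|\le4,\qquad0\le\varphi'\le1,\qquad|\varphi''|\le1/4 .$$
One can take $\varphi'$ to be a mollified trapezoid. Fix smooth $\psi_0,\psi_1\ge0$ with $\psi_0^2+\psi_1^2=1$, $\psi_0=1$ on $(-\infty,1/4]$, and $\psi_0=0$ on $[1/2,\infty)$. Put $\gamma_k=2^{-k}/100$.

Each node carries $d$ variables $x_{v,j}$ and $d$ hidden signs $\beta_{v,j}\in\{\pm1\}$, where $d$ will be large. The variables on level $k$ form the block $x^{(k)}$. Starting with $\theta_\emptyset=1$, define for $|v|=k$
$$\bar\theta_v=\theta_v+\gamma_k,\qquad t_{v,j}=\frac{\beta_{v,j}\sqrt d\,x_{v,j}}{r_k\bar\theta_v},\qquad s_v=\frac1d\sum_{j=1}^d\varphi(t_{v,j}),$$
$$\theta_{v0}=\theta_v\psi_0(s_v),\qquad\theta_{v1}=\theta_v\psi_1(s_v).$$
Then $\theta_v^2=\theta_{v0}^2+\theta_{v1}^2$. Put
$$m_k=\sum_{|v|=k}\theta_{v0}^2,\qquad\chi_v=\psi_0\Big(\gamma_{\bar k}^{-2}\sum_{w\in\mathcal R(v)}\theta_w^2\Big).$$

**Objective.** A sample $\zeta$ consists of independent Bernoulli variables $\zeta_{v,j}$ with means $\pi_v=\min\{1,1/(64D_v)\}$. With $Z_{v,j}=\zeta_{v,j}/\pi_v-1$, let
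$$F(x,\zeta)=\sum_{k<K}\Big[\frac{\delta_k}{2r_k}\|x^{(k)}\|^2-\frac{\delta_kr_k}{d}\sum_{|v|=k}\sum_{j=1}^d(1+\chi_vZ_{v,j})\,\theta_v\bar\theta_v\,\varphi(t_{v,j})\Big]. \tag{4.5}$$
Its mean $f$ is obtained by setting every $Z_{v,j}$ to zero. The set $\mathcal X$ is the product of the balls $\|x^{(k)}\|\le2r_k$ and one extra interval $[-r_0,r_0]$. The affine constraint requires the extra coordinate to vanish.

The next two lemmas are proved in Appendices A and B.

**Lemma 4.6.** For every choice of signs, Assumptions 2.1 and 2.2 hold. At every $(x,\lambda)$ with $x\in\mathcal X$, the stationarity error is at least
$$\|\nabla f(x)\|\ge\frac14\Big(\sum_{k<K}\delta_k^2m_k\Big)^{1/2}-\frac25\sqrt\epsilon .$$

**Lemma 4.7.** For all sufficiently large $d$ and every choice of signs, Assumption 2.3 holds.

We also need two properties of the clock.

**Lemma 4.8.** (a) If $w\in\mathcal R(v)$, then $\Psi(w)\ge\Psi(v1)$.

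(b) If $\Psi(w)\le D/4$ for every leaf with $\theta_w(x)>0$, then $\|\nabla f(x)\|\ge2\sqrt\epsilon$.

*Proof.* (a) This is immediate if the path to $w$ passes through $v1$. Otherwise the path reaches height $h(v)+2$ and returns to $h(v)$ within the group. It must append a $1$ at each of the heights $h(v)+2$ and $h(v)+1$. Thus $\Psi(w)-\Psi(v)\ge(\frac49+\frac23)D_v\ge D_v$.

(b) Write a leaf as $w=w_0\cdots w_{K-1}$. View the height as the size of a stack: a $0$ adds two tokens, and a $1$ removes one if possible. Every $1$ appended at positive height is thereby charged to an earlier $0$, and each $0$ is charged at most twice. Every $1$ appended at height zero on level $k$ adds $D_k$ to the clock. Since $D_k$ is nonincreasing,
$$\Psi(w)+3\sum_{k:\,w_k=0}D_k\ge D .$$
Average this over the leaves with probabilities $\theta_w^2$. The event $w_k=0$ has probability $m_k$, so $\sum_kD_km_k\ge D/4$. Equivalently, $\sum_k\delta_k^2m_k\ge100\epsilon$. Now apply Lemma 4.6. ∎

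*Proof of Theorem 4.4.* Draw the signs independently and uniformly. Consider the first $N=\lfloor D/4\rfloor$ evaluations of the method. If it stops within them, treat its output as one further query. Call a node $v$ *locked at step $i$* if $\Psi(v1)>i-1$.

*A modified run.* At step $i$, answer the query using the function $F^i$ obtained from (4.5) by setting $(\theta_{v0},\theta_{v1})=(\theta_v,0)$ at every locked node. All other quantities are computed from these modified weights. Removing the trailing zeros of a word does not change its clock, so the modified weights satisfy
$$\theta_w=0\quad\text{whenever}\quad\Psi(w)>i-1. \tag{4.6}$$
By Lemma 4.8(a), every locked node then has $\chi_v=1$. Its coefficients in $F^i$ are therefore $1+Z_{v,j}=\zeta_{v,j}/\pi_v$.

It follows that the answer at step $i$ depends only on the following signs, which we call *exposed*:

- all signs at unlocked nodes;
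- the signs $\beta_{v,j}$ at locked nodes with $\Psi(v)\le i-1$ for which the chosen sample has $\zeta_{v,j}=1$.

*Few signs of a locked node are exposed.* The numbers $N$, $K$ and $\pi_v$ do not depend on $d$. With probability tending to one as $d\to\infty$, each of $\zeta^1,\dots,\zeta^N$ has at most $2\pi_vd$ ones at every node $v$. Fix such samples and the seed of the method.

Let $v$ be locked at step $i$. It was also locked at all earlier steps, and fewer than $D_v$ of those steps $i'$ satisfy $\Psi(v)\le i'-1$. Hence at most $2\pi_vD_vd\le d/32$ of its signs were exposed before step $i$.

Condition on the signs exposed before step $i$ and on the signs of the nodes unlocked at step $i$. This determines the $i$th query and its modified weights. The remaining signs are still independent and uniform, since each decision to expose a sign depended only on signs already exposed.

The exposed signs contribute at most $4/32=1/8$ to $s_v$. Because $\varphi$ is odd, the others contribute a sum with mean zero and variance at most $16/d$. Chebyshev's inequality gives
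$$\mathbb P(s_v\ge1/4)\le1024/d .$$

*Comparison with the true run.* By a union bound, for large $d$ the following event has probability at least $3/4$: at each of the at most $N+1$ queries, $s_v<1/4$ for every locked node. On this event, induction on the level and continuity show that the true and modified weights agree in a neighbourhood of each query. The two runs therefore coincide. If also $\mathcal W\le N$, then (4.6) and Lemma 4.8(b) give $\|\nabla f\|\ge2\sqrt\epsilon$ at the output.

Suppose that $\mathbb E[\mathcal W]\le D/16$ for every choice of signs. Markov's inequality gives $\mathbb P(\mathcal W>N)\le1/4$. With probability at least $1/2$, the squared stationarity error is then at least $4\epsilon$. This contradicts $\epsilon$-accuracy.

Some choice of signs therefore has $\mathbb E[\mathcal W]>\Sigma^2/(16\cdot3200^2\epsilon)$. Proposition 4.5(a) with $a=LR/2$ gives a problem with $\mathbb E[\mathcal W]\ge\sigma^2/(2\epsilon)$. Taking the harder of the two problems and using (4.4) proves the theorem. ∎

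**Corollary 4.9.** Fix $L,R,\sigma,\omega,\alpha$ and a positive bound on $\|A\|$, and choose $M$ accordingly. If
$$\sqrt\epsilon\le\min\Big\{\frac{LR}{320},\ \frac{L^2R}{M},\ \frac{\sigma^2}{MR}\Big\},$$
then the least worst-case expected cost of $\epsilon$-accuracy is within absolute constant factors of $\epsilon^{-1}(\sigma+\mathcal I(\sqrt\epsilon/L))^2$, and Algorithm 1 attains this order. It is $\mathcal O(\epsilon^{-1})$ if and only if $\mathcal I(0)<\infty$.

*Proof.* The constraint in the hard instances can be scaled to have any positive norm, so Theorem 4.4 gives the lower bound. For the upper bound, the restrictions on $\epsilon$ give $MR/\sqrt\epsilon\le\sigma^2/\epsilon$ and
$$\mathcal I(\sqrt\epsilon/M)-\mathcal I(\sqrt\epsilon/L)\le\omega(\sqrt\epsilon/L)\log\frac ML\le\omega(\sqrt\epsilon/L)\log\frac{LR}{\sqrt\epsilon}\le\mathcal I(\sqrt\epsilon/L).$$
Now apply Theorem 4.2. ∎

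## 5. Final Remarks

The worst-case cost of solving (1.1) to high accuracy is governed by the truncated Dini integral of the noise modulus. The penalty parameter does not affect its leading order.

Lee and Kim [18, Section 8] ask whether an $\mathcal O(\sigma^2/N)$ stochastic term can be combined with a deterministic term better than $\mathcal O(1/N)$. For (1.1) with Lipschitz noise, the answer depends on uniformity. A cost of $C\sigma^2/\epsilon+o(1/\epsilon)$ with an absolute constant $C$ is attainable on each fixed problem, by Theorem 4.3. It is not attainable uniformly, because Corollary 4.9 forces the factor $\log^2(2+HR/\sigma)$. In particular, the threshold on $\epsilon$ in Theorem 4.3 must depend on the problem.

Our results have some limitations. The method evaluates most samples at two points, which the model (1.1) permits but the method of [4] does not require. We have not analysed replacing $s(x,x')$ by a sample estimate, and we do not claim that the term $MR/\sqrt\epsilon$ is optimal for gradient evaluations. The hard instances have dimension growing with $1/\epsilon$, and their sample functions need not be convex. Smaller bounds may hold in fixed dimension or for convex sample functions.

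## Appendix A. Proof of Lemma 4.6

Here $C$ denotes constants that depend only on $\varphi,\psi_0,\psi_1$. We ignore the extra coordinate, on which $f$ does not depend. Write
$$f=\sum_{k<K}\Big[\frac{\delta_k}{2r_k}\|x^{(k)}\|^2-\delta_kr_kP_k\Big],\qquad P_k=\sum_{|v|=k}\theta_v\bar\theta_vs_v .$$

*Derivatives.* Move $x$ along a straight line, and denote derivatives by dots. The quantity $y_{v,j}=\bar\theta_vt_{v,j}$ is linear in $x$. Put
$$V_v^2=\frac1d\sum_j\dot y_{v,j}^2,\qquad J_v=\dot\theta_v^2+\bar\theta_v|\ddot\theta_v| .$$
Let $V_k^2$ and $J_k$ be their sums over level $k$, so that $V_k=\|\dot x^{(k)}\|/r_k$.

Omitting indices, we have $\bar\theta\dot t=\dot y-t\dot\theta$ and $\bar\theta\ddot t=-2\dot t\dot\theta-t\ddot\theta$. Since $t$ is bounded on the support of $\varphi'$, and $|\varphi''|\le1/4$,
$$\bar\theta_v|\dot s_v|\le C(V_v+|\dot\theta_v|),\qquad\bar\theta_v^2|\ddot s_v|\le\tfrac14V_v^2+C\big(V_v|\dot\theta_v|+J_v\big).$$
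Apply the product rule to $\theta_{vi}=\theta_v\psi_i(s_v)$ and to $\theta_v\bar\theta_vs_v$. Using $|s_v|\le4$, $\bar\theta_{vi}\le\bar\theta_v$, $\sum_{|v|=k}\bar\theta_v^2\le1.01^2$ and Young's inequality, we get
$$J_{k+1}\le C(J_k+V_k^2),\qquad|\dot P_k|\le C\big(V_k+\sqrt{J_k}\big),\qquad|\ddot P_k|\le\tfrac13V_k^2+CJ_k. \tag{A.1}$$
As $J_0=0$, it follows that
$$J_k\le\sum_{i<k}C^{k-i}V_i^2. \tag{A.2}$$

*Convexity and smoothness.* For $k>i$ we have $\delta_kr_k\le\varrho^{k-i}\delta_ir_i$. If $\varrho$ is a sufficiently small absolute constant, (A.1) and (A.2) give
$$\sum_k\delta_kr_k|\ddot P_k|\le\Big(\frac13+C\sum_{j\ge1}(C\varrho)^j\Big)\sum_k\delta_kr_kV_k^2\le\frac12\sum_k\delta_kr_kV_k^2 .$$
The quadratic part of $f$ has second derivative $\sum_k\delta_kr_kV_k^2$. Thus $f$ is strongly convex in the tree variables, and $\|\nabla^2f\|\le\frac32\max_k\delta_k/r_k\le L$.

*The gradient.* Let $z_k$ be the vector on level $k$ with entries $\beta_{v,j}\bar\theta_v\varphi'(t_{v,j})/\sqrt d$. Then $\|z_k\|\le1.01$. The vector $r_k\nabla_{x^{(k)}}P_k$ has the same entries with $\theta_v$ in place of $\bar\theta_v$. It therefore differs from $z_k$ by at most $2^{k/2}\gamma_k\le1/100$.

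For $i<k$, the function $P_i$ does not depend on $x^{(k)}$. For $i>k$, (A.1) and (A.2) give $\|\nabla_{x^{(k)}}P_i\|\le C^{i-k}/r_k$. Decrease $\varrho$ so that $\sum_{j\ge1}(C\varrho)^j\le1/100$. Then
$$\nabla_{x^{(k)}}f=\delta_k\Big(\frac{x^{(k)}}{r_k}-z_k-\tilde z_k\Big),\qquad\|\tilde z_k\|\le\frac1{50}. \tag{A.3}$$

Since $\|z_k+\tilde z_k\|\le2$, the unconstrained minimizer of $f$ lies in $\mathcal X$ and has norm at most $R/2$. With $\lambda^*=0$, it satisfies Assumption 2.2.

By (A.3), a gradient step with step size $\tilde\eta\le1/L$ replaces $x^{(k)}$ by a convex combination of $x^{(k)}$ and $r_k(z_k+\tilde z_k)$. The projection in (1.2) therefore leaves the tree variables unchanged. Hence the stationarity error is at least $\|\nabla f(x)\|$.

*The lower bound on the gradient.* For every $t$,
$$2|t-\varphi'(t)|\ge1-\varphi(t).$$
Indeed, the right side is nonpositive for $t\ge1$. On $[-1,1]$ the inequality reads $2(1-t)\ge1-t$. For $t\le-1$, the left side is at least $2|t|\ge1+|t|\ge1-\varphi(t)$.

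If $\theta_{v0}>0$, then $s_v<1/2$, so the average of $|t_{v,j}-\varphi'(t_{v,j})|$ over $j$ is at least $1/4$. Hence
$$\Big\|\frac{x^{(k)}}{r_k}-z_k\Big\|^2=\sum_{|v|=k}\frac{\bar\theta_v^2}{d}\sum_j\big(t_{v,j}-\varphi'(t_{v,j})\big)^2\ge\frac{m_k}{16}.$$
Combining this with (A.3), the triangle inequality and $\sum_k\delta_k^2=400\epsilon$ proves the lemma. ∎

## Appendix B. Proof of Lemma 4.7

Constants $C$ may now also depend on $\varrho$. They do not depend on $\Xi$, $d$ or the groups. Unbiasedness follows from $\mathbb EZ_{v,j}=0$.

Fix a group $\mathcal G$, and write $\sigma_{\mathcal G},\delta_{\mathcal G}$ for its values of $\sigma_k,\delta_k$. Put $a_v=\chi_v\theta_v$. The group contributes the noise
$$\xi_{\mathcal G}=-\delta_{\mathcal G}\sum_{v\in\mathcal G}\sum_jZ_{v,j}\nabla G_{v,j},\qquad G_{v,j}=\frac{r_{|v|}}d\,a_v\bar\theta_v\varphi(t_{v,j}).$$
The variables $Z_{v,j}$ are independent, and
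$$\delta_{\mathcal G}^2\,\mathbb EZ_{v,j}^2\le64\,\delta_{\mathcal G}^2D_v=(2/3)^{h(v)}(\sigma_{\mathcal G}/20)^2. \tag{B.1}$$

*Total weight of the noisy nodes.* Fix a height. Consider the nodes of $\mathcal G$ at that height with $\chi_v>0$ and $\theta_v\ge\gamma_{\bar k}$. By the definition of $\chi_v$, none of them is a descendant of another. Their squared weights therefore sum to at most one. The other nodes at that height contribute at most $2^{\bar k}\gamma_{\bar k}^2\le1$ to $\sum a_v^2$. Summing over heights gives
$$\sum_{v\in\mathcal G}(2/3)^{h(v)}a_v^2\le6. \tag{B.2}$$

*Variance of one group.* By (A.2) and $\bar\theta_v\ge\gamma_{\bar k}$, each $\theta_v$ with $v\in\mathcal G$ has gradient norm at most $C^{\bar k}/R$ and Hessian norm at most $C^{\bar k}/R^2$. The group has fewer than $2^{\bar k}$ nodes, so $\chi_v$ and $a_v$ satisfy bounds of the same form.

Let $t=t_{v,j}$, and let $\mathbf e_{v,j}$ be the coordinate vector of $x_{v,j}$. Then
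$$\nabla G_{v,j}=\frac{\beta_{v,j}a_v\varphi'(t)}{\sqrt d}\,\mathbf e_{v,j}+\frac{r_{|v|}}d\Big[\bar\theta_v\varphi(t)\nabla a_v+a_v\big(\varphi(t)-t\varphi'(t)\big)\nabla\theta_v\Big]. \tag{B.3}$$
Thus $\sum_j\|\nabla G_{v,j}\|^2\le2a_v^2+C^{\bar k}/d$. For large $d$, (B.1) and (B.2) give
$$\big(\mathbb E\|\xi_{\mathcal G}(x)\|^2\big)^{1/2}\le4\sigma_{\mathcal G}/20. \tag{B.4}$$

*Variation of one group.* Differentiate (B.3) along a unit direction. The derivative $\dot t$ occurs only where $t$ lies in the support of $\varphi'$, and there $|\dot t|\le C^{\bar k}(R^{-1}+|\dot y_{v,j}|)$. The derivative of $\nabla G_{v,j}$ therefore has norm at most
$$C^{\bar k}\big(R^{-1}+|\dot y_{v,j}|\big)/\sqrt d .$$
Square this and sum over $v$ and $j$, using $V_v\le1/r_{|v|}$ and (B.1). Integrating along a segment gives
$$\big(\mathbb E\|\xi_{\mathcal G}(x)-\xi_{\mathcal G}(x')\|^2\big)^{1/2}\le\frac{\sigma_{\mathcal G}}{20}\cdot\frac{C_1^{\bar k}\,\|x-x'\|}{R} \tag{B.5}$$
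for an absolute constant $C_1$. We now fix $\Xi=\max\{320,1/\varrho,2C_1\}$.

*Summing over groups.* The numbers $\sigma_{\mathcal G}$ are distinct powers of $2$, each at most $2\sigma$. Their sum is at most $4\sigma$, so (B.4) bounds the standard deviation of the total noise by $\sigma$.

Let $r=\|x-x'\|>0$ and $r_{\mathcal G}=\Xi^{-\bar k}R$, so that $\sigma_{\mathcal G}\le\omega(r_{\mathcal G})$. By (B.4) and (B.5),
$$s(x,x')\le\frac1{20}\sum_{\mathcal G}\sigma_{\mathcal G}\min\Big\{8,\ 2^{-\bar k}\frac r{r_{\mathcal G}}\Big\}.$$
Groups with $r_{\mathcal G}\le r$ have $\sigma_{\mathcal G}\le\omega(r)$, and together they contribute at most $16\,\omega(r)$ to the sum. For each other group, concavity gives $\sigma_{\mathcal G}\,r/r_{\mathcal G}\le\omega(r)$. These groups contribute at most $\omega(r)\sum_{\mathcal G}2^{-\bar k}\le\omega(r)$. Hence $s(x,x')\le\frac{17}{20}\,\omega(r)$. ∎
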